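# Generalized Group Testing with Pools in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized group testing, $d$ of $n$ items are defective, and a pool holding $x$ defectives tests positive with probability $f(x)$, where $f$ is any nondecreasing function. We ask how many tests identify the defectives when pools may be submitted in quantum superposition. Throughout, $f$ and $d$ are known, $n\ge 2d$, tests are sequential, and the error probability is at most $1/3$.

First, suppose that a test can be run coherently and in reverse. For every $f$, the optimal number of tests, in the worst case over implementations of the test, is $\Theta(\Lambda(f))$ with absolute constants. Here $\Lambda(f)$ is an explicit sum over dyadic scales, whose first term corresponds to the sensitivity parameter of Cheng, Jaggi and Zhou.

Second, suppose that a test is irreversible and returns one classical noisy bit, and that the apparatus does not interact with non-defective items. For every $f$, we determine the worst-case optimal number of tests within a factor $O(\log^3(2d))$, using an explicit design with simple circuits.

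Neither answer depends on $n$. Under constant noise, $O(\log^3 (2d))$ irreversible majority tests suffice, whereas classical pools need $\Omega(d\log(n/d))$. For $f(x)=x/d$, the optimum is $\Theta(d)$ coherent tests or $d^{3/2+o(1)}$ irreversible tests.

## I. Introduction

Group testing [1] locates a few defective items by testing pools of items. In the original model, a pool is positive exactly when it contains a defective. Later models introduced thresholds [2] and random outcomes between two thresholds [3]. Cheng, Jaggi and Zhou [4] unified the stochastic models by allowing any monotone test function $f$. They showed that $O(H(f)\,d\log n)$ non-adaptive tests suffice, where $H(f)$ is a sensitivity parameter, and they proved matching lower bounds for many $f$. Their guiding question is how the shape of $f$ determines the number of tests.

Quantum group testing has been studied for particular deterministic test functions. For the OR function, Ambainis and Montanaro [5] placed the optimum between $\Omega(\sqrt d)$ and roughly $d$. Belovs [6] proved that it is $\Theta(\sqrt d)$. He also expressed the optimum for any symmetric Boolean function as a semidefinite program, obtained $O(d^{1/4})$ for majority, and asked about other thresholds. Montanaro and Shao [7] gave time-efficient algorithms for OR and majority. Recently Krivcenko, Nguyen and de Wolf [8] proved that the optimum for majority is $\Theta(\log d)$.

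Randomness in a test can affect quantum algorithms in opposite ways. With reversible access to the source of randomness, two distributions can be distinguished quadratically faster than by sampling [9]. Irreversible faults, however, can remove the speedup of Grover search [10]. We therefore study two kinds of test. A *coherent* test is a unitary that may be inverted. A *measured* test returns a classical bit and cannot be undone.

### A. Our contributions

Let $f$ be any nonconstant monotone test function, with $f$ and $d$ known and $n\ge2d$. The models are defined in Section II.

- The optimal number of coherent tests is $\Theta(\Lambda(f))$, with $\Lambda(f)$ given in (4). This contains the OR result of [6] and the majority result of [8]. It is always $O(\sqrt{dH(f)})$.
- The optimal number of measured tests lies between $\Omega(K(f))$ and $O(K(f)\log^3(2d))$, with $K(f)$ given in (2). In particular, up to logarithmic factors, the speedups for OR and majority survive both constant noise and measurement of every outcome.
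- In both models, we identify the test functions for which a number of tests polylogarithmic in $d$ suffices.

To our knowledge, these are the first quantum bounds for general stochastic test functions. The coherent result counts tests only, and makes no claim about running time. We leave the logarithmic gap for measured tests open.

Section II formulates the problem, and Section III gives the designs. Section IV states the results, and Section V explains the ideas. Sections VI–VIII and the appendices contain the proofs.

## II. Problem Formulation

An unknown set $D\subseteq[n]$ has known size $d\ge1$. The test function $f:\{0,\dots,d\}\to[0,1]$ is known and nondecreasing, with $f(0)<f(d)$. A pool $S\subseteq[n]$ is a basis state $|S\rangle$ of $n$ qubits. Write $x=|S\cap D|$.

**Coherent tests.** An implementation is a unitary $O=\sum_S|S\rangle\langle S|\otimes O_S$. Each $O_S$ acts on an outcome qubit and a workspace of fixed finite dimension. In the state $O_S|0\rangle$, the outcome qubit equals $1$ with probability $f(x)$. Nothing else about $O_S$ is known. Each call to $O$ or $O^*$, possibly controlled, counts as one test.

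**Measured tests.** An implementation applies the isometry

$$|S\rangle\mapsto|S\rangle\Big(\sqrt{1-f(x)}\,|0\rangle|\eta_{0,S\cap D}\rangle+\sqrt{f(x)}\,|1\rangle|\eta_{1,S\cap D}\rangle\Big). \tag{1}$$

The outcome bit is measured at once, and the last register is lost. The unit vectors $\eta$ are arbitrary, but they depend on the pool only through $S\cap D$. This is the assumption that the apparatus ignores non-defective items. Some such assumption is necessary, since an apparatus that records the whole pool makes the problem classical.

Between tests, an algorithm may perform any quantum operation. Let $T_{\rm coh}$ and $T_{\rm meas}$ be the least numbers of tests with which it can output $D$ with probability at least $2/3$, for every $D$ and every implementation.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants.

## III. Test Design and Decoding

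**Parameters.** Define the *angle*, the *step* and the *depth* by

$$\phi(x)=\arcsin\sqrt{f(x)},\qquad \delta(x)=\phi(x+1)-\phi(x),\qquad \ell(x)=\min\{x+1,d-x\},$$

the last two for $0\le x<d$. The *step parameter* is

$$K(f)=\min_{x:\,\delta(x)>0}\ \frac1{\delta(x)^2}\sqrt{\frac d{\ell(x)}}. \tag{2}$$

### A. Measured tests

Let $u$ attain the minimum in (2), and put $\ell=\ell(u)$ and $\delta=\delta(u)$. Complementing every pool and outcome replaces $f(x)$ by $1-f(d-x)$. We may therefore assume $\ell=u+1\le d-u$. For a large absolute constant $C_0$, set

$$k=\ell+\lceil C_0\log(2d)\rceil,\qquad J=\lceil4\sqrt{d/k}\rceil .$$

Give each item an independent uniform *class* in $[100]$ and *label* in $[100d^2]$. The classes are processed separately. For the current class, let $P_j$ be the set of items outside it with label at most $j$, for $0\le j\le100d^2$.

**Count$(B)$.** The input is a register holding a subset $B$ of the class. Use binary search to find the least $j$ for which $B\cup P_j$ has more than $u$ defectives, or to conclude that there is none. Decide each comparison by testing $B\cup P_j$ repeatedly, $\lceil C_0\delta^{-2}\sqrt{\log(2d)}\rceil$ times, and applying the likelihood-ratio test between $f(u)$ and $f(u+1)$. Pools are computed reversibly and uncomputed after each test.

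**Sample$(S)$.** Select each item of the class classically with probability $\ell/(2k)$. Prepare a fresh register $B$ whose selected qubits are $|+\rangle$ and whose other qubits are $|0\rangle$. Run Count$(S\cap B)$. Measure the selected qubits of $B$ in the basis $|\pm\rangle$, and report the items that give $|-\rangle$.

**Main loop.** Start with a register $S$ holding one qubit $|0\rangle$ per item of the class. Repeat the following $J$ times.

1. Rotate every active qubit of $S$ through the angle $\pi/(2J)$, from $|0\rangle$ towards $|1\rangle$.
2. Run Sample$(S)$ a total of $\lceil C_0(k/\ell)\log(2d)\rceil$ times.
3. Deactivate the reported items, leaving them out of later pools for this class.

**Decoding rule.** Measure the active qubits. Declare an item defective if it was reported or if its qubit reads $0$.

Sample is a form of Fourier sampling, used for juntas in [11]. The main loop combines the slow rotation of interaction-free measurement [12] with stage-by-stage error correction, as in the wildcard search of [5].

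### B. Coherent tests

We use the catalytic construction of Belovs and Yolcu [13], and include its short proof. Let $Z$ be the Pauli operator on the outcome qubit, and put $\mathsf Z=O^*ZO$. This is a Hermitian unitary that costs two tests. It acts summand by summand on any direct sum of copies of its space. Primes refer to a second pair $(D',O')$.

**Lemma 1.** Suppose that each pair $(D,O)$ is assigned vectors $\xi,\zeta$ in a fixed finite direct sum, with squared norms at most $\lambda$, such that for any two pairs

$$\langle\xi,(\mathsf Z'-\mathsf Z)\zeta'\rangle=\mathbf 1[D\ne D'].$$

Then $T_{\rm coh}\le2\lceil12\lambda\rceil$.

*Proof.* Let $\beta(y,y')=\langle y,y'\rangle-\langle\mathsf Zy,\mathsf Z'y'\rangle$. The hypothesis and its conjugate give $\beta(\xi,\mathsf Z'\zeta')=\beta(\mathsf Z\zeta,\xi')=\mathbf 1[D\ne D']$. Also $\beta(\mathsf Zy,\mathsf Z'y')=-\beta(y,y')$. Hence

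$$z=\tfrac12\big[(\xi+\mathsf Z\zeta)\oplus\mathsf Z(\xi-\mathsf Z\zeta)\big]$$

satisfies $\|z\|^2\le\lambda$ and $\beta(z,z')=\mathbf 1[D\ne D']$. The families $|\mathrm{start}\rangle\oplus\mathsf Zz$ and $|D\rangle\oplus z$ thus have equal inner products, so one fixed unitary maps the first to the second.

Put $T=\lceil12\lambda\rceil$, and consider the vector $T^{-1/2}\big(\sum_{t\le T}|t\rangle|\mathrm{start}\rangle\oplus z\big)$. At step $t$, apply $\mathsf Z$ to the last summand, and then apply the fixed unitary to slot $t$ and the last summand. The result is $T^{-1/2}\big(\sum_t|t\rangle|D\rangle\oplus z\big)$. The actual algorithm starts without $z$. It ends within distance $2\sqrt{\lambda/T}$ of $T^{-1/2}\sum_t|t\rangle|D\rangle$, so it errs with probability at most $4\lambda/T\le1/3$. ∎

## IV. Main Results

### A. Achievability/Upper bound

**Definition (sensitivity profile).** For a nondecreasing function $\psi$ on $\{0,\dots,d\}$ and $m\ge1$, let

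$$\omega_m(\psi)=\max_{0\le L<U\le d}\frac{\psi(U)-\psi(L)}{U-L}\min\Big\{U-L,\sqrt{\tfrac{L+1}m},\sqrt{\tfrac{d-U+1}m}\Big\}. \tag{3}$$

Write $\omega_m=\omega_m(\phi)$ and $\mathcal M=\{1,2,4,\dots\}\cap[1,d]$, and set

$$\Lambda(f)=\sum_{m\in\mathcal M}\frac1{\omega_m}. \tag{4}$$

The sensitivity parameter of [4] is $H(f)=\omega_1(f)^{-2}$. Directly from (3),

$$\omega_{m'}\le\omega_m\le\sqrt{m'/m}\;\omega_{m'}\qquad(m\le m'). \tag{5}$$

**Theorem 1.** For every nonconstant monotone $f$ and every $n\ge d$, we have $T_{\rm coh}\lesssim\Lambda(f)$.

**Theorem 2.** For every nonconstant monotone $f$ and every $n\ge d$, the design of Section III-A identifies $D$ with probability at least $2/3$, using $O(K(f)\log^3(2d))$ measured tests of the form (1). It uses $O(n)$ one- and two-qubit gates per test.

### B. Converse/Lower bound

**Theorem 3.** For every nonconstant monotone $f$ and every $n\ge2d$,

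$$T_{\rm coh}\gtrsim\Lambda(f),\qquad T_{\rm meas}\gtrsim\max\{K(f),\Lambda(f)\}.$$

These bounds already hold when $O_S$ is the one-qubit rotation through $\phi(x)$, and when the last register in (1) is absent.

### C. Comparison between upper and lower bounds

**Corollary 1.** Let $n\ge2d$, and let $f$ be nonconstant and monotone.

a) $T_{\rm coh}\asymp\Lambda(f)$, and $K(f)\lesssim T_{\rm meas}\lesssim K(f)\log^3(2d)$.

b) $T_{\rm coh}\lesssim\sqrt{dH(f)}$, and $T_{\rm coh}\lesssim d/(\phi(d)-\phi(0))$.

c) For a family of test functions indexed by $d$, the optimum in either model is polylogarithmic in $d$ if and only if, for some $x=x(d)$, both $1/\delta(x)$ and $d/\ell(x)$ are polylogarithmic in $d$.

**Corollary 2.** The parameters have the following orders. In the first row, $0\le a<b\le1$ are constants and $\ell=\ell(u)$. In the second, $u$ and $w$ are integers with $1\le w\le\sqrt u$ and $u\le d/3$.

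| Test function | Classical [4] | $K(f)$ | $\Lambda(f)$ |
|---|---|---|---|
| $a$ for $x\le u$, and $b$ for $x>u$ | $d\log n$ | $\sqrt{d/\ell}$ | $\sqrt{d/\ell}+\log(2\ell)$ |
| $\min\{1,(x-u)_+/w\}$ | $d\log n$ | $w\sqrt{d/u}$ | $\sqrt{wd/u}+\log(2u/w^2)$ |
| $x/d$ | $d^2\log n$ | $d^{3/2}$ | $d$ |
| $1/4+x/(2d)$ | $d^2\log n$ | $d^2$ | $d$ |

The classical column is the non-adaptive optimum that follows from [4] for $d=n^\theta$ with fixed $\theta<1$. The first row shows that test functions of equal classical difficulty can differ exponentially in quantum difficulty. The last row shows that measurement can cost a quadratic factor.

## V. Intuition and Proof Sketches

**A. Coherent tests/Theorem 1.** A test acts only on the qubits of defective items. If all items are treated alike, these $d$ qubits form a single spin, and the task is to move it from the north pole of a sphere to the south pole. A phase that changes across $w$ consecutive counts near depth $\ell$ moves the spin a distance of about $\sqrt{\ell/d}/w$. A move of length $\sqrt{m/d}$ therefore costs about $1/\omega_m$ tests, and a bounded number of moves is needed at each scale. The proof works in the dual picture. It shows that an operator which almost commutes with every rotated test varies little over the sphere.

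**B. Measured tests/Theorem 2.** Non-defective qubits rotate undisturbed from $|0\rangle$ to $|1\rangle$. In each round, only $O(d/J^2)$ defectives enter the pool. These are found and removed, which resets the other defective qubits to $|0\rangle$. A step of $f$ at depth $\ell$ can handle about $\ell$ defectives at once, so about $\sqrt{d/\ell}$ rounds suffice.

**C. Converse/Theorem 3.** We compare defective sets at all dyadic distances simultaneously, in the spirit of the lower bound for ordered search [14]. A Carleson measure estimate shows that one test cannot make progress at many scales at once.

## VI. Proof of Theorem 1

### A. Operators and functions on the sphere

Let $V$ be the symmetric subspace of $d$ qubits. Its basis vector $e_x$ is the normalized sum of the strings of weight $x$. A function $\psi$ defines the operator $\hat\psi e_x=\psi(x)e_x$. For $R\in SU(2)$ and an operator $G$ on $V$, write $R\cdot G=R^{\otimes d}G(R^*)^{\otimes d}$. Define

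$$\|G\|_\psi=\sup_R\big\|[G,R\cdot\hat\psi]\big\|,\qquad \|G\|_*=\sup_{k\in\mathbb N}\ \tfrac1k\|G\|_{\cos(2k\phi)}.$$

These seminorms are rotation invariant, so averaging $G$ over rotations cannot increase them.

**Proposition 1.** Every real diagonal $G$ satisfies $|G_{00}-G_{dd}|\lesssim\Lambda(f)\|G\|_*$.

We use Berezin's correspondence between operators and functions [15]. Rieffel [16] used it to compare Lipschitz seminorms on matrices and on the sphere.

For a point $v$ of the unit sphere, let $\kappa_v\in V$ be the $d$-th tensor power of the qubit state with Bloch vector $v$. The two poles give $e_0$ and $e_d$. Let $N_v$ count the qubits orthogonal to that qubit state. On $V$ it has the simple eigenvalues $0,\dots,d$. The *symbol* of $G$ is $g(v)=\langle\kappa_v,G\kappa_v\rangle$. In the other direction, with $dv$ the uniform probability measure, put

$$\mathcal T(F)=(d+1)\int F(v)\,\kappa_v\kappa_v^*\,dv .$$

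Suppose that $F(v')$ depends only on $|v'-v|$. Then $\mathcal T(F)$ is diagonal in the eigenbasis of $N_v$, and its $j$-th entry is the mean of $F$ when $|v'-v|^2/4$ has the law $\mathrm{Beta}(j+1,d-j+1)$. The first two moments of this law give

$$\mathcal T(1)=I,\qquad \mathcal T(v'_2)=\frac{Y}{d+2},\qquad \mathcal T(|v'-v|^4)=\frac{16(N_v+1)(N_v+2)}{(d+2)(d+3)}. \tag{6}$$

Here $v_2'$ is the second coordinate, and $Y$ is the sum of the $d$ Pauli operators $\sigma_y$.

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** For each $m\ge1$ there is a nondecreasing $\psi$ with $\omega_m(\psi)\gtrsim\omega_m$ and $\|G\|_\psi\le\|G\|_*$ for all $G$.

**Lemma 3.** Let $\psi$ be nondecreasing and nonconstant, let $m\ge1$, and put $\omega=\omega_m(\psi)$. There are a point $v$ with $v_2=0$, a unit vector $a\in V$ and a real number $\psi_0$ such that:

a) $|\langle a,[Y,\hat\psi]a\rangle|\gtrsim\omega\sqrt{dm}$;

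b) $\|(\hat\psi-\psi_0)a\|\cdot\|(N_v+2)a\|\lesssim\omega m$;

c) if $m=1$, then $|\langle\kappa_v^+,\hat\psi\kappa_v\rangle|\gtrsim\omega$, where $\kappa_v^+$ is a unit eigenvector of $N_v$ with eigenvalue $1$.

For smooth $F$, let $\|F\|_{(2)}$ be the supremum of $\|X_1X_2F\|_\infty$ over generators $X_1,X_2$ of rotations of unit angular speed.

**Lemma 4.** For every smooth real $F$ and every $m\ge1$,

$$\|\nabla F\|_\infty\lesssim\sqrt{\frac dm}\,\frac{\|\mathcal T(F)\|_*}{\omega_m}+\sqrt{\frac md}\,\|F\|_{(2)} .$$

*Proof.* Take $\psi$ from Lemma 2 and $\omega,v,a,\psi_0$ from Lemma 3. Let $\gamma=\|\nabla F\|_\infty$. The vector $(0,1,0)$ is tangent at $v$, so after rotating $F$ we may assume $\nabla F(v)=(0,\gamma,0)$. Write

$$F(v')=F(v)+\gamma v_2'+E(v').$$

Along a great circle, the second derivative of $F$ is at most $\|F\|_{(2)}$ in modulus. The first derivative vanishes somewhere on the circle, so $\gamma\le\pi\|F\|_{(2)}$. Taylor's formula now gives $|E(v')|\lesssim\|F\|_{(2)}|v'-v|^2$.

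Put $b=(\hat\psi-\psi_0)a$. By Cauchy–Schwarz, (6) and Lemma 3b,

$$|\langle a,[\mathcal T(E),\hat\psi]a\rangle|\le2|\langle a,\mathcal T(E)b\rangle|\le2\langle a,\mathcal T(E^2)a\rangle^{1/2}\|b\|\lesssim\|F\|_{(2)}\,\omega m/d .$$

By (6) and Lemma 3a, the linear term of $F$ contributes at least $c\gamma\omega\sqrt{m/d}$ in modulus to $\langle a,[\mathcal T(F),\hat\psi]a\rangle$. The whole expression has modulus at most $\|\mathcal T(F)\|_*$. Rearranging proves the lemma. ∎

Let $\Delta$ be the Laplacian on the sphere.

**Lemma 5.** Let $G$ be real and diagonal, with symbol $g$. Then $\|\mathcal T(e^{t\Delta}g)\|_*\le\|G\|_*$ for all $t>0$, and $\|\Delta g\|_\infty\lesssim d\,\|G\|_*/\omega_1$.

*Proof.* Write $g(v)=g_0(v\cdot\mathsf n)$, where $\mathsf n$ is the north pole. The symbol of $\mathcal T(e^{t\Delta}g)$ is obtained from $g$ by applying the heat kernel and then the kernel $(d+1)|\langle\kappa_v,\kappa_{v'}\rangle|^2$. Their composition is a probability kernel $\rho(v\cdot v')$. A rotation that exchanges $v$ and $\mathsf n$ shows that

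$$\int\rho(v\cdot v')\,g_0(v'\cdot\mathsf n)\,dv'=\int g_0(v\cdot v')\,\rho(v'\cdot\mathsf n)\,dv'.$$

The right side is the symbol of an average of rotations of $G$. Both that average and $\mathcal T(e^{t\Delta}g)$ are diagonal. A diagonal operator is determined by its symbol, because the Bernstein polynomials are linearly independent. The two operators are therefore equal, which proves the first claim.

For the second, fix any point $v$, and let $G'$ be the average of $G$ over rotations about $v$. It is diagonal in the eigenbasis of $N_v$, with entries $\gamma_0,\dots,\gamma_d$. At angular distance $\alpha$ from $v$, its symbol is $\gamma_0+d(\gamma_1-\gamma_0)\alpha^2/4+o(\alpha^2)$. Hence $\Delta g(v)=d(\gamma_1-\gamma_0)$.

Take $\psi$ from Lemma 2 with $m=1$, and rotate $G'$ so that $v$ becomes the point in Lemma 3. Then

$$\|G\|_*\ge|\langle\kappa_v^+,[G',\hat\psi]\kappa_v\rangle|=|\gamma_1-\gamma_0|\,|\langle\kappa_v^+,\hat\psi\kappa_v\rangle|\gtrsim|\gamma_1-\gamma_0|\,\omega_1.\qquad∎$$

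### B. Proof of Proposition 1

By homogeneity, assume $\|G\|_*\le1$. We use two standard heat-flow estimates on the sphere:

$$\|\nabla e^{t\Delta}F\|_\infty\le(2t)^{-1/2}\|F\|_\infty,\qquad \|e^{t\Delta}F-F\|_\infty\lesssim\sqrt t\,\|\nabla F\|_\infty. \tag{7}$$

The first follows from nonnegative curvature [17, Section 4.7]. The second holds because the heat kernel has mean squared Euclidean displacement $2(1-e^{-2t})\le4t$. Rotations commute with $e^{t\Delta}$, so the first estimate also gives

$$\|e^{t\Delta}g\|_{(2)}\le t^{-1/2}\|\nabla e^{t\Delta/2}g\|_\infty .$$

For a constant $A\ge1$ and $m\in\mathcal M\cup\{1/2\}$, put

$$t_m=Am/d,\qquad g_m=e^{t_m\Delta}g,\qquad b_m=\sqrt{t_m}\,\|\nabla g_m\|_\infty .$$

Then $\|g_m\|_{(2)}\le\sqrt2\,b_{m/2}/t_m$ for $m\in\mathcal M$. Lemmas 4 and 5 yield

$$b_m\le\frac{C\sqrt A}{\omega_m}+\frac C{\sqrt A}\,b_{m/2}\qquad(m\in\mathcal M). \tag{8}$$

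Fix the absolute constant $A$ so that $C/\sqrt A\le1/4$. Since $g_1-g_{1/2}=\int_{t_1/2}^{t_1}e^{t\Delta}\Delta g\,dt$, the estimate (7) and Lemma 5 give

$$b_{1/2}\le b_1+t_1\|\Delta g\|_\infty\le b_1+O(1/\omega_1).$$

Summing (8) and absorbing its last terms into the left side, we obtain $\sum_{m\in\mathcal M}b_m\lesssim\Lambda(f)$.

Finally, $\|g-g_1\|_\infty\le t_1\|\Delta g\|_\infty\lesssim1/\omega_1$, and $\|g_{2m}-g_m\|_\infty\lesssim b_m$ by (7). For the largest $m\in\mathcal M$ we have $t_m\ge1/2$, so $g_m$ has oscillation $O(b_m)$. Thus $g$ has oscillation $O(\Lambda(f))$. Its values at the poles are $G_{00}$ and $G_{dd}$. ∎

### C. From the inequality to an algorithm

On real diagonal operators, $\|G\|_*$ is the supremum of the linear functionals

$$G\mapsto k^{-1}\operatorname{Re}\langle a,[G,A]b\rangle,\qquad A=R\cdot\widehat{\cos(2k\phi)},\quad\|a\|=\|b\|=1 .$$

These functionals form a symmetric set in a finite-dimensional space. By Proposition 1 and the separation theorem, $G_{00}-G_{dd}$ lies in $O(\Lambda(f))$ times their closed convex hull. After doubling the factor, it lies in the corresponding multiple of the convex hull itself. Real parts can be removed using $\overline{\langle a,[G,A]b\rangle}=-\langle b,[G,A]a\rangle$. This gives a finite identity, valid for every real diagonal $G$:

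$$G_{00}-G_{dd}=\sum_i\frac{\lambda_i}{k_i}\langle a_i,[G,A_i]b_i\rangle,\qquad\lambda_i\ge0,\quad\lambda:=\sum_i\lambda_i\lesssim\Lambda(f). \tag{9}$$

Let $\iota_D$ place a vector of $V$ on the qubits in $D$, with $|0\rangle$ on the others. The operator $G=\iota_D^*\iota_{D'}$ is diagonal, with $G_{jj}=\binom{|D\cap D'|}j/\binom dj$. For this $G$, the left side of (9) is $\mathbf 1[D\ne D']$.

Fix a term of (9) and drop its index. Let $\Psi_D$ multiply $|S\rangle$ by $\cos(2k\phi(|S\cap D|))$. Since $\Psi_D$ acts only on the qubits in $D$, we have $R^{\otimes n}\Psi_D(R^*)^{\otimes n}\iota_D=\iota_DA$. The unit vectors $\alpha_D=(R^*)^{\otimes n}\iota_Da$ and $\beta_D=(R^*)^{\otimes n}\iota_Db$ therefore satisfy

$$\langle a,[G,A]b\rangle=\langle\alpha_D,(\Psi_{D'}-\Psi_D)\beta_{D'}\rangle .$$

Let $Z_0=2|0\rangle\langle0|-I$ on the outcome qubit and workspace, and let $W=Z_0\mathsf Z$. As in amplitude amplification [18], for each pool $W$ rotates $|0\rangle$ through $2\phi(x)$ in an invariant plane. Hence $\langle0|W^k|0\rangle=\Psi_D$ for every implementation. Moreover,

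$$W'^k-W^k=\sum_{j=0}^{k-1}W^jZ_0(\mathsf Z'-\mathsf Z)W'^{\,k-1-j}.$$

Define $\xi$ and $\zeta$ as the direct sums, over all terms of (9) and all $0\le j<k$, of

$$\sqrt{\lambda_i/k}\;Z_0(W^*)^j(\alpha_D\otimes|0\rangle)\qquad\text{and}\qquad\sqrt{\lambda_i/k}\;W^{k-1-j}(\beta_D\otimes|0\rangle).$$

Both have squared norm $\lambda$, and (9) becomes the hypothesis of Lemma 1. Since $\Lambda(f)\ge2/\pi$, Theorem 1 follows. ∎

## VII. Proof of Theorem 2

**Classes and labels.** Two defectives share a label with probability at most $1/200$. A class with more than $(d+1)/2$ defectives contains at least $d(d+2)/8$ pairs of them. The expected number of defective pairs sharing a class is less than $d^2/200$, so such a class exists with probability at most $0.04$. Exclude both events, and fix a class. At least $(d-1)/2\ge u$ defectives lie outside it, so $|P_j\cap D|$ takes every value from $0$ to $u$.

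**Count.** First take a classical input with $x$ defectives. With $r$ repetitions, the likelihood-ratio test between $f(u)$ and $f(u+1)$ errs with probability at most $\cos^r\delta\le e^{-r\delta^2/2}$. It is a threshold on the number of positive outcomes, so by monotonicity the same bound holds for all other counts. There are $O(\log(2d))$ comparisons. For large $C_0$, Count is therefore correct with probability at least $0.9$.

The correct answers for $x=0,\dots,\ell$ are distinct. If $p_x$ denotes the law of the transcript of outcomes, it follows that

$$\sum_\tau\sqrt{p_x(\tau)p_{x+1}(\tau)}\le2\sqrt{0.9\cdot0.1}=0.6\qquad(0\le x<\ell). \tag{10}$$

**Sample.** Take a classical $S$, and put $E=S\cap D$. By (1), the qubits of $B$ outside $E$ are undisturbed. Thus only elements of $E$ can be reported.

Suppose $|E|\le k$, and fix $i\in E$. By Markov's inequality, with probability at least $\ell/(4k)$, item $i$ is selected together with at most $\ell-1$ other elements of $E$. In that case, consider the expectation of the Pauli operator $\sigma_x$ on qubit $i$ of $B$ after Count. It is an average of inner products between joint states of transcript and apparatus that correspond to adjacent counts at most $\ell$. By (10), its modulus is at most $0.6$. So $i$ is reported with conditional probability at least $0.2$.

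Each run therefore reports $i$ with probability at least $\ell/(20k)$. Put $\epsilon=(100J)^{-2}$, and note that $J\le5\sqrt d$. For large $C_0$, step 2 reports exactly $E$ except with probability $\epsilon/2$.

**Main loop.** Non-defective qubits of $S$ are never disturbed or deactivated, so they end in $|1\rangle$. Purify all measurements and random choices. Let $\Pi$ project onto the states in which every active defective qubit is $|0\rangle$.

Suppose that a round starts in the range of $\Pi$. After step 1, the number of defectives in $S$ is dominated by a binomial variable of mean $d\sin^2(\pi/(2J))<k/6$. It exceeds $k$ with probability at most $2^{-k}\le\epsilon/2$. Step 2 uses $S$ only as a control, so the analysis for classical $S$ applies to each basis state. After step 3, the component outside the range of $\Pi$ therefore has relative norm at most $\sqrt\epsilon$.

By the triangle inequality, that component has norm at most $J\sqrt\epsilon=0.01$ after all $J$ rounds. The class is decoded incorrectly with probability at most $10^{-4}$. The total error probability is at most $0.045+100\cdot10^{-4}<1/3$.

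**Cost.** Since $k\lesssim d$ and $k/\ell\lesssim\log(2d)$, the number of tests is of order at most

$$\sqrt{\frac dk}\cdot\frac k\ell\log(2d)\cdot\frac{\log^{3/2}(2d)}{\delta^2}\lesssim K(f)\log^3(2d).$$

Each test is accompanied by a bounded number of gates per item. ∎

## VIII. Proof of Theorem 3

Use the implementations named in the theorem. Arrange $2d$ items in $d$ pairs. For $z\in\{0,1\}^d$, let $D_z$ contain the item selected by $z_i$ from the $i$-th pair. The next lemma is the weighted adversary method [19], [20], adapted to our tests.

**Lemma 6.** Let $\Gamma$ be a symmetric nonnegative matrix on $\{0,1\}^d$, with zero diagonal and all row sums equal to $r$. Put

$$\Gamma_S(z,z')=\Gamma(z,z')\,\big|\phi(|S\cap D_z|)-\phi(|S\cap D_{z'}|)\big|^p,$$

with $p=1$ for coherent tests and $p=2$ for measured tests. Then the number of tests is $\gtrsim r/\max_S\|\Gamma_S\|$.

*Proof.* Let $\chi_z$ be the purified state of the algorithm on input $D_z$, and let $\chi_{z,S}$ be its component with pool $S$. The quantity $2^{-d}\sum\Gamma(z,z')|\langle\chi_z,\chi_{z'}\rangle|$ starts at $r$. Success probability $2/3$ forces it to end at most $(2\sqrt2/3)r$.

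Two rotations differ in norm by at most the difference of their angles. A measured test multiplies $\langle\chi_{z,S},\chi_{z',S}\rangle$ by the cosine of that difference. So one test changes the quantity by at most

$$2^{-d}\sum_S\sum_{z,z'}\Gamma_S(z,z')\|\chi_{z,S}\|\|\chi_{z',S}\|\le\max_S\|\Gamma_S\|.\qquad∎$$

Fix a pool $S$. Suppose that it contains both items of $x_0$ pairs and exactly one item of $k$ pairs. If $k=0$, then $\Gamma_S=0$, so assume $k\ge1$. The matrices $\Gamma$ below are invariant under flipping coordinates. We may thus assume $|S\cap D_z|=x_0+y$, where $y$ is the weight of $z$ on those $k$ pairs. Since $x_0+k\le d$, we have $\ell(x_0+j)\ge\min\{j+1,k-j\}$.

Call an edge of $\{0,1\}^k$ between weights $j$ and $j+1$ an edge of *level* $j$. These edges form a biregular graph of norm $\sqrt{(j+1)(k-j)}$. Separating even and odd levels shows that the adjacency matrix with weight $\beta_j\ge0$ on level $j$ has norm at most

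$$2\max_j\beta_j\sqrt{k\min\{j+1,k-j\}}. \tag{11}$$

### A. Measured tests

Let $\Gamma$ be the adjacency matrix of $\{0,1\}^d$, so that $r=d$. Apply (11) with $\beta_j=\delta(x_0+j)^2$. It gives $\|\Gamma_S\|\le2d/K(f)$, and hence $T_{\rm meas}\gtrsim K(f)$. The rotation test followed by a measurement simulates the measured test. So $T_{\rm meas}\gtrsim\Lambda(f)$ follows from the coherent bound, which we prove next.

### B. Coherent tests

Let $E_t$ be the time-$t$ transition matrix of the walk that flips each coordinate at rate $1/2$. For $m\in\mathcal M$, set

$$c_m=\frac1{\omega_m}-\frac1{\sqrt2\,\omega_{2m}},$$

omitting the second term for the largest $m$. By (5) and telescoping,

$$0\le c_m\le\frac1{\omega_m},\qquad\sum_mc_m\gtrsim\Lambda(f),\qquad\sum_{m\ge m_0}\frac{c_m}{\sqrt m}=\frac1{\omega_{m_0}\sqrt{m_0}}\quad(m_0\in\mathcal M). \tag{12}$$

Let $\Gamma$ be the off-diagonal part of $\sum_mc_mE_{1/m}$. The diagonal entries of $E_{1/m}$ equal $((1+e^{-1/m})/2)^d\le e^{-1/4}$, so $r\gtrsim\Lambda(f)$. It remains to prove $\|\Gamma_S\|\lesssim1$.

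The other $d-k$ coordinates contribute commuting tensor factors with eigenvalues in $[0,1]$. After diagonalizing them, nonnegativity of the entries lets us bound those eigenvalues by $1$. We may therefore work on $\{0,1\}^k$.

Put $\mu_j=\delta(x_0+j)$. By (3), for $0\le y<y'\le k$,

$$\sum_{y\le j<y'}\mu_j\le\omega_m\max\Big\{1,\ (y'-y)\sqrt{\frac m{\min\{y+1,k-y'+1\}}}\Big\}. \tag{13}$$

For a set $\mathcal J$ of levels, let $M_{\mathcal J}(z,z')$ be the sum of $\mu_j$ over the $j\in\mathcal J$ that separate the weights of $z$ and $z'$. We must bound the norm of $\sum_mc_mE_{1/m}\circ M_{\rm all}$, where $\circ$ is the entrywise product.

Let $B_{\mathcal J}$ be the adjacency matrix with weight $\mu_j$ on each level in $\mathcal J$, and zero elsewhere. Equation (13) with $m=k$, together with (11), gives $\|B_{\mathcal J}\|\le2k\omega_k$. A walk must cross every level that separates its endpoints. Counting weighted crossings gives the entrywise inequality

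$$E_t\circ M_{\mathcal J}\le\frac12\int_0^tE_sB_{\mathcal J}E_{t-s}\,ds. \tag{14}$$

*1) Scales $m\ge k$.* By (14) and (5), the $m$-th term has norm at most $k\omega_k/(m\omega_m)\le\sqrt{k/m}$. These bounds sum to $O(1)$.

*2) Scales $m<k$, outer levels.* Let $\mathcal J=\{j:\min\{j+1,k-j\}\le k/4\}$. Then $B_{\mathcal J}$ is supported on the set $\mathcal A$ of strings whose weight differs from $k/2$ by at least $k/4$. This set has density at most $2e^{-k/8}$.

Bonami's hypercontractive inequality [21, Chapter 9] states that $E_s$ is a contraction from $L^2$ to $L^{1+e^{2s}}$. With Hölder's inequality, it gives

$$\|\mathbf 1_{\mathcal A}E_s\|\le(2e^{-k/8})^{\tanh(s)/2}\lesssim e^{-csk}\qquad(0\le s\le1).$$

By (14) and $c_m\le1/\omega_k$, the $m$-th term has norm $O((k/m)e^{-ck/m})$. These bounds also sum to $O(1)$.

*3) Scales $m<k$, inner levels.* Now let $\mathcal J$ consist of the remaining levels, and put $w_m=\sqrt{k/m}>1$. The matrix to be bounded is nonnegative, symmetric and invariant under permutations of coordinates. Its norm is therefore attained on a nonnegative symmetric vector, whose coordinates in the normalized weight basis we denote by $a(y)$.

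In that basis, $E_t=e^{-tk/2}e^{tX}$, where $X$ has off-diagonal entries $\frac12\sqrt{(y+1)(k-y)}\le(k+1)/4$. Comparing with the walk on $\mathbb Z$, and writing $\tau=(k+1)/(2m)$, we get

$$E_{1/m}(y,y')\le\frac{\sqrt e}{2\pi}\int_{-\pi}^{\pi}e^{\tau(\cos\theta-1)+i|y-y'|\theta}\,d\theta\lesssim\frac{e^{-|y-y'|/w_m}}{w_m}.$$

The last step shifts the contour by $i/w_m$ and uses $\tau\asymp w_m^2$. The quadratic form is thus at most a constant times

$$\sum_{m<k}\sum_{j\in\mathcal J}c_m\mu_jw_m\Big(\frac1{w_m}\sum_ye^{-|y-j|/w_m}a(y)\Big)^2. \tag{15}$$

The expression in parentheses is at most a constant times the Poisson integral, at the point $j+iw_m$, of the step function $\sum_ya(y)\mathbf 1_{[y,y+1)}$.

We apply Carleson's embedding theorem [22, Chapter I]. It states that if a measure $\nu$ on the upper half-plane satisfies $\nu(I\times(0,|I|])\le C|I|$ for every interval $I$, then the Poisson integral maps $L^2(\mathbb R)$ to $L^2(\nu)$ with squared norm $O(C)$.

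Let $\nu$ have mass $c_m\mu_jw_m$ at $j+iw_m$. Given $I$, let $m_0$ be the least $m\in\mathcal M$ with $m<k$ and $w_m\le|I|$. If there is none, the box over $I$ has no mass. Otherwise $I$ contains at most $2|I|$ inner levels, and (12) and (13) give

$$\sum_{m\ge m_0}c_mw_m\le\frac{w_{m_0}}{\omega_{m_0}},\qquad\sum_{j\in I\cap\mathcal J}\mu_j\le\frac{4\,\omega_{m_0}|I|}{w_{m_0}}.$$

The box therefore has mass at most $4|I|$, so (15) is $O(\|a\|^2)$.

The three cases give $\|\Gamma_S\|\lesssim1$, and Lemma 6 completes the proof. ∎

## Appendix A: Proof of Lemma 2

For $|\rho|<1$, let $F_\rho(t)=-(1-|\rho|)\sum_{k\ge1}\rho^{k-1}\cos(2kt)/k$. The triangle inequality gives $\|G\|_{F_\rho\circ\phi}\le\|G\|_*$. On $[0,\pi/2]$,

$$F_\rho'(t)=\frac{2(1-|\rho|)\sin2t}{1-2\rho\cos2t+\rho^2}\ge0 .$$

Let $(L,U)$ attain $\omega_m$, and put $\alpha=\phi(L)$, $\beta=\phi(U)$ and $\gamma=(\alpha+\beta)/2$. Since $F'_{-\rho}(\pi/2-t)=F'_\rho(t)$, we may assume $\gamma\le\pi/4$. Choose $\rho=1-\gamma$. For $t\in[(\alpha+\gamma)/2,\gamma]$, the numerator is at least $4\gamma^2/\pi$ and the denominator is at most $5\gamma^2$. This interval has length $(\beta-\alpha)/4$, so $F_\rho(\beta)-F_\rho(\alpha)\ge(\beta-\alpha)/(5\pi)$. Take $\psi=F_\rho\circ\phi$. ∎

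## Appendix B: Proof of Lemma 3

Write $\mu(x)=\psi(x+1)-\psi(x)$ and $\sigma(x)=\sqrt{(x+1)(d-x)}\ge\sqrt{d\,\ell(x)/2}$.

**The window.** Let $(L,U)$ attain $\omega$, and put $t=\sqrt{\min\{L+1,d-U+1\}/m}$. Then $\psi(U)-\psi(L)=\omega\max\{1,(U-L)/t\}$. Split $\{L,\dots,U-1\}$ into $\lceil(U-L)/\lceil t\rceil\rceil$ runs of length at most $\lceil t\rceil$. Considering $t<1$ and $t\ge1$ separately, some run has $\mu$-mass at least $\frac\omega2\max\{1,1/t\}$.

Choose $u$ in that run, and put $\ell=\ell(u)$ and $w=\lceil\sqrt{\ell/m}\rceil$. Since $\sqrt{\ell/m}\ge t$,

$$\sum_{|x-u|<w}\mu(x)\ge\frac\omega4\,w\sqrt{m/\ell}. \tag{16}$$

Let $I=\{0,\dots,d\}\cap[u-2w,u+2w]$, with endpoints $L'$ and $U'$. Since $w\le2\sqrt\ell$,

$$\min\{L'+1,d-U'+1\}\ge\max\{1,\ell-4\sqrt\ell\}\ge\ell/64 .$$

In particular, $\ell(x)\ge\ell/64$ for $L'\le x<U'$. By (3),

$$\psi(U')-\psi(L')\lesssim\omega\,w\sqrt{m/\ell}. \tag{17}$$

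**The vector.** Put $q=(u+1)/(d+1)$, and let $v$ be the Bloch vector of $\sqrt{1-q}\,|0\rangle+\sqrt q\,|1\rangle$. Then $v_2=0$ and $\kappa_v=\sqrt p$, where $p$ is the $\mathrm{Bin}(d,q)$ mass function. We have

$$\frac{p(x+1)}{p(x)}=\frac{(d-x)(u+1)}{(d-u)(x+1)}.$$

Inside $I$, the logarithm of this ratio is $O(w/\ell)$. Hence $p(x)\asymp p(u)$ on $I$. Let

$$h(x)=\Big(1-\frac{(x-u)^2}{4w^2}\Big)_+^2,\qquad a=\frac{\sqrt p\,h}{\|\sqrt p\,h\|},\qquad\psi_0=\psi(u).$$

**Part a.** We have $a(x)\gtrsim w^{-1/2}$ whenever $|x-u|\le w$ and $0\le x\le d$. The nonzero entries of $Y$ are $\pm i\sigma(x)$. By (16),

$$|\langle a,[Y,\hat\psi]a\rangle|=2\sum_x\sigma(x)a(x)a(x+1)\mu(x)\gtrsim\omega\sqrt{dm}.$$

**Part b.** Summing the $d$ one-qubit projectors that make up $N_v$ gives, for any function $h$ on $\mathbb Z$,

$$N_v(\sqrt p\,h)(x)=-\sqrt{p(x)}\Big[q(d-x)\big(h(x+1)-2h(x)+h(x-1)\big)+(qd-x)\big(h(x)-h(x-1)\big)\Big]. \tag{18}$$

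For our $h$, the bracket vanishes outside $I$. On $I$ we have $q(d-x)\le\ell+2w$ and $|qd-x|\le2w+1$. The first and second differences of $h$ are $O(1/w)$ and $O(1/w^2)$. Also $\sum_Ip\lesssim\sum ph^2$ and $\ell/w^2\ge1/4$. Therefore $\|(N_v+2)a\|\lesssim\ell/w^2$.

By (17), $\|(\hat\psi-\psi_0)a\|\lesssim\omega w\sqrt{m/\ell}$. The product of the two bounds is $O(\omega\sqrt{m\ell}/w)=O(\omega m)$.

**Part c.** By (18), we may take $\kappa_v^+(x)=\sqrt{p(x)}\,(x-qd)/\sqrt{dq(1-q)}$. Summation by parts gives

$$\langle\kappa_v^+,\hat\psi\kappa_v\rangle=d^{-1/2}\sum_x\sigma(x)\sqrt{p(x)p(x+1)}\,\mu(x).$$

The law $p$ has a mode at $u$ and variance at most $\ell$. By Chebyshev's inequality, $p(u)\gtrsim\ell^{-1/2}$. For $m=1$, the right side of (16) is at least $\omega/4$, and the claim follows. ∎

## Appendix C: Proofs of the Corollaries

**Corollary 1.** Part a combines the three theorems.

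For part b, (5) gives $\Lambda(f)\lesssim\sqrt d/\omega_1$. Increments of $\phi$ dominate those of $f$, so $\omega_1\ge H(f)^{-1/2}$. Next, cut $[0,d]$ at $\lfloor d/2\rfloor$, and at the points $j^2$ and $d-j^2$ with $j^2\le d/2$. By (3), $\phi$ increases by $O(\omega_1)$ on each of the $O(\sqrt d)$ pieces. Hence $\omega_1\gtrsim(\phi(d)-\phi(0))/\sqrt d$.

For part c, an average slope is at most the largest step in its interval, so

$$\omega_m\le\max_x\delta(x)\sqrt{\ell(x)/m},\qquad\text{with equality for }m=d. \tag{19}$$

By (5), $1/\omega_d\lesssim\Lambda(f)\lesssim\log(2d)/\omega_d$. Also $K(f)\le\omega_d^{-2}$. Either optimum is thus polylogarithmic exactly when $1/\omega_d$ is, which is the stated condition.

**Corollary 2.** In the first row, $\omega_m\asymp\min\{1,\sqrt{\ell/m}\}$.

In the second row, all nonzero steps have depth of order $u$. The largest increase of $\phi$ over $s$ consecutive steps has order $\min\{1,\sqrt{s/w}\}$. With $t=\sqrt{u/m}$, the order of $\omega_m$ is therefore $1$ for $t\ge w$, is $\sqrt{t/w}$ for $1\le t\le w$, and is $t/\sqrt w$ for $t\le1$. Summing over $m$ gives $\Lambda(f)$ in these two rows.

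In the last two rows, $\delta(x)\asymp(d\,\ell(x))^{-1/2}$ and $\delta(x)\asymp1/d$, respectively. In both, (19) gives $\omega_d\asymp1/d$, and Corollary 1b then gives $\Lambda(f)\asymp d$.

In every row, substituting the step sizes into (2) gives $K(f)$. ∎
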